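# Closest Fair Clustering and the Number of Minority Groups: Exact Algorithms and Tight Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

The *closest fair clustering* problem asks to make a given clustering fair while changing as few pairs of points as possible. It is solvable in near-linear time for two equal groups, and Chakraborty, Chatterjee, Das and Nguyen showed that it is NP-hard for three or more. We ask whether each further group makes the problem harder still.

The answer is governed by the largest number $h$ of groups that together form a strict minority of the population. For every fixed ratio with $h\ge1$, we solve the problem exactly on $n$ points in time $2^{O(n^{h/(h+1)})}$. If $\tau$ changed pairs suffice, we solve it in time $2^{O(\tau^{h/(h+2)})}+O(n)$. Lowering either exponent would solve 3-SAT with $N$ clauses in time $2^{O(N^{1-\delta})}$ for some $\delta>0$. For the exponent of $n$ we also prove the converse.

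For $k$ equal groups the exponent of $n$ is $1-1/\lceil k/2\rceil$, so only every second group raises it. When the ratio may depend on the input, the same results hold with $k$ in place of $h$.

## 1 Introduction

A clustering is *fair* in the sense of Chierichetti et al. (2017) if each protected group, represented by a color, has the same share in every cluster as in the whole population. Clusterings computed without regard to the groups rarely have this property, and one would like to repair them with little change. Chakraborty et al. (2025a) formalized this task as *closest fair clustering*. For two colors, they gave an exact $O(n\log n)$-time algorithm at ratio $1:1$ and proved NP-hardness at unequal ratios. Chakraborty et al. (2025b) took the problem to many colors and proved NP-hardness for every number $k\ge3$ of equal groups.

The third group thus changes the complexity of the problem. NP-hardness cannot tell us whether the fourth or the fifth does too, or whether the ratio $1:1:3$ is harder than $1:1:1$. To our knowledge, these questions have not been asked. We answer them for every fixed ratio by determining the exponent in the running time of exact algorithms. The gap between two and three groups turns out to be the first step of an infinite staircase.

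### 1.1 Our Contribution

**Closest Fair Clustering with Fixed Proportions.** Let $h$ be the largest number of groups whose combined share is below one half. The cases with $h=0$ are a single group and two equal groups. Suppose $h\ge1$.

- We prove that some optimal repair has a restricted form. Each of its clusters is either a smallest fair set, or takes most of its points from one input cluster. In the latter case, all but a bounded number of its other points belong to at most $h$ groups (Lemma 1).
- We use this to solve the problem in time $2^{O(n^{h/(h+1)})}$, and in time $2^{O(\tau^{h/(h+2)})}+O(n)$ for a distance bound $\tau$ (Theorem 1).
- Neither exponent can be lowered unless 3-SAT with $N$ clauses can be solved in time $2^{O(N^{1-\delta})}$ for some $\delta>0$ (Theorem 3).
- Conversely, such a 3-SAT algorithm would lower the exponent of $n$ (Theorem 4). The assumption behind that lower bound is therefore necessary as well as sufficient.

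| Groups | $h$ | Exponent of $n$ | Exponent of $\tau$ |
|---|---|---|---|
| two equal groups | 0 | polynomial time | polynomial time |
| three or four equal groups; ratio $1:2$ | 1 | $1/2$ | $1/3$ |
| five or six equal groups; ratio $1:1:3$ | 2 | $2/3$ | $1/2$ |
| seven or eight equal groups | 3 | $3/4$ | $3/5$ |

**Closest Fair Clustering with Arbitrary Proportions.** Suppose only the number $k\ge2$ of groups is fixed.

- The exponents become $k/(k+1)$ and $k/(k+2)$ (Theorems 2–4).
- The hard instances have ratio $L:\cdots:L:(L+1)$. Under the same assumption, nearly equal groups are thus strictly harder than equal groups.

**Application to Fair Correlation Clustering.** For a fixed ratio, Blaha et al. (2026) solve fair correlation clustering on graphs of treewidth $w$ in time $n^{O(w^{k+1})}$.

- Under the same assumption, the power of $w$ must grow linearly with $k$ (Corollary 1).

### 1.2 Related Works

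Beyond the ratio $1:1$, the algorithms for closest fair clustering have been approximate. Chakraborty et al. (2025a) obtain constant factors for two colors, and Chakraborty et al. (2025b) obtain $O(k^{3.81})$ for $k$ colors. Both papers prove hardness from 3-Partition, and our reduction follows them in letting cluster sizes encode a packing problem.

The problem is fair correlation clustering (Ahmadian et al. 2020; Ahmadi et al. 2020) on a disjoint union of cliques. Exact algorithms for fair correlation clustering are known on forests (Casel et al. 2023) and under structural graph parameters (Blaha et al. 2026). They give no subexponential bound when the cliques may be large. Both works control an optimum by splitting its clusters, as does the $1:1$ algorithm of Chakraborty et al. (2025a). Lemma 1 uses the same kind of exchange.

Comparing NP-hard problems by the exponent $\alpha$ in a running time $2^{n^\alpha}$ goes back to Stearns and Hunt (1990), who hypothesized that this exponent is $1$ for satisfiability. The Exponential Time Hypothesis (ETH) is a stronger assumption, and recent preprints report algorithms that contradict it (Firbas and Sorge 2026; see also Kundu et al. 2026). We do not assume ETH. Our lower bounds are stated as reductions, and they concern a polynomial saving in the exponent.

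Our reduction needs hard packing instances with very small numbers. In one dimension these were constructed by Chen, Jansen and Zhang (2013), using chains of intermediate jobs. We give a self-contained construction for every dimension. It combines their chain idea with the orientation gadget of Ebenlendr, Krčál and Sgall (2008), the routing of Beneš (1964), and the squared-norm device of Behrend (1946).

## 2 Preliminaries

Let $V$ be a set of $n$ points with colors in $[k]$, each color being used. The input clustering is $\mathcal D=\{D_1,\dots,D_m\}$, given by the color and cluster index of each point.

The *type* $c(X)\in\mathbb N^k$ of $X\subseteq V$ counts its points of each color. Vectors are compared coordinatewise, and the *size* $|y|$ of a vector is the sum of its coordinates. The *ratio* $p$ is $c(V)$ divided by the greatest common divisor of its coordinates. Put $P=|p|$ and $p(S)=\sum_{j\in S}p_j$.

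**Definition 1 (Fair Clustering).** A set is *fair* if its type is $tp$ for a positive integer $t$. It is a *fairlet* if $t=1$. A clustering is fair if all its clusters are fair.

**Definition 2 (Closest Fair Clustering).** Let $\operatorname{dist}(\mathcal D,\mathcal F)$ count the pairs of points that share a cluster in exactly one of $\mathcal D$ and $\mathcal F$. A *closest fair clustering* is a fair $\mathcal F$ minimizing this distance. The decision version asks whether the minimum is at most a given $\tau$.

**Definition 3 (Minority Number).** A set $S\subseteq[k]$ is a *minority* if $p(S)<P/2$. The *minority number* $h$ is the largest cardinality of a minority.

**Definition 4 (Core and Guests).** The *pieces* of a cluster $F$ are the nonempty sets $F\cap D_i$. We fix a largest piece and call it the *core*. The other pieces are the *guests*.

We consider two settings, each with a *dimension* $g$.

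- With *fixed proportions*, $p$ is a constant with $h\ge1$, and $g=h$.
- With *arbitrary proportions*, only $k\ge2$ is a constant, and $g=k$.

Hidden constants depend on $p$ in the first setting and on $k$ in the second.

Define the *gain* of a cluster by $\gamma(F)=\sum_i|F\cap D_i|^2-\frac12|F|^2$, and put $K=\frac12\sum_i|D_i|^2$. Counting pairs gives
$$\operatorname{dist}(\mathcal D,\mathcal F)=\sum_i\binom{|D_i|}2+\sum_{F}\binom{|F|}2-2\sum_{i,F}\binom{|F\cap D_i|}2=K-\sum_{F\in\mathcal F}\gamma(F).\tag{1}$$

Suppose $F$ has size $f$ and its core has size $x$. The squared piece sizes sum to at most $xf$, and also to at most $x^2+(f-x)^2$. Hence
$$\gamma(F)\le\tfrac12f(2x-f)\qquad\text{and}\qquad\gamma(F)\le\tfrac12(2x-f)^2.\tag{2}$$
The second bound is an equality exactly when $F$ has at most one guest.

## 3 Exact Closest Fair Clustering for Fixed-Proportion Groups

**Theorem 1.** *Fix a ratio with minority number $h\ge1$. A closest fair clustering can be computed in time $2^{O(n^{h/(h+1)})}$. Given $\tau$, in time $2^{O(\tau^{h/(h+2)})}+O(n)$ one can either compute a closest fair clustering or report that its distance exceeds $\tau$.*

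We begin with the structure of an optimum. For a vector $y$, let $S(y)=\{j:y_j\ge p_j\}$. For equal groups, this is the set of colors that occur in $y$.

**Lemma 1.** *For every ratio, there is a closest fair clustering $\mathcal F^*$ in which each cluster $F$ that is not a fairlet satisfies the following.*

1. *The core contains more than half of $F$.*
2. *If $y$ is the total type of the guests of $F$, then $S(y)$ is a minority.*

*Proof.* Let $\mathcal F^*$ be a closest fair clustering with as many clusters as possible. Let $F\in\mathcal F^*$ have type $tp$ with $t\ge2$. Write $f=|F|$, and let $x_1,x_2,\dots$ be the piece sizes, with $x_1$ that of the core.

For a fairlet $A\subset F$, put $B=F\setminus A$. Let piece $i$ have $a_i$ points in $A$ and $b_i$ points in $B$. Replacing $F$ by $A$ and $B$ preserves fairness and changes the distance by
$$\Gamma(A)=2\sum_ia_ib_i-|A||B|.$$
By the choice of $\mathcal F^*$, we have $\Gamma(A)>0$ for every such $A$.

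(1) Form $A$ by choosing $p_j$ points of each color $j$ uniformly at random from $F$. Then $\mathbb E[a_i]=x_i/t$, so concavity gives $\mathbb E[a_i(x_i-a_i)]\le\frac1t(1-\frac1t)x_i^2$. Also $|A||B|=\frac1t(1-\frac1t)f^2$. Thus
$$0<\mathbb E[\Gamma(A)]\le\tfrac2t\left(1-\tfrac1t\right)\gamma(F).$$
The first bound in (2) now gives $2x_1>f$.

(2) Suppose $p(S(y))\ge P/2$. Choose $A$ so that all its points with colors in $S(y)$ come from guests. Put $a'=|A|-a_1$ and $b'=|B|-b_1$. Then $a_1-a'\le0$. Since $(a_1-a')+(b_1-b')=2x_1-f>0$, we have $b_1-b'>0$. Therefore
$$\Gamma(A)\le2a_1b_1+2a'b'-(a_1+a')(b_1+b')=(a_1-a')(b_1-b')\le0,$$
a contradiction. ∎

Let $\mathcal Y$ be the set of nonzero $y\in\mathbb N^k$ with $|y|\le n$ such that $y\le p$ or $S(y)$ is a minority. We use only two properties of this set.

- **(Y1)** In every cluster of $\mathcal F^*$, every nonempty union of guests has its type in $\mathcal Y$.
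- **(Y2)** For each $s\ge1$, the set $\mathcal Y$ contains $O(s^{g-1})$ vectors of size $s$.

Property (Y1) follows from Lemma 1. For (Y2), there are $O(1)$ choices for $S(y)$ and for the coordinates outside it. If $S(y)$ is a minority, at most $h$ coordinates remain, and their sum is prescribed. Only $O(1)$ vectors satisfy $y\le p$.

**Overview of the Algorithm `exact-fair`.** The algorithm processes the input clusters one at a time. Choosing a core leaves a *hole*, which records the type still needed to make that output cluster fair. Holes are split, and are filled by guests. The algorithm remembers only how many holes of each type are outstanding. This number may be negative, since a guest may be supplied before it is requested.

There are three kinds of *moves*. Every hole must have its type in $\mathcal Y$.

- $\mathrm{open}(i,x,t)$, where $0\ne x\le tp$ and $tP\le n$, spends type $x$ from $D_i$. It creates a hole $tp-x$ unless $x=tp$. Its gain is $|x|^2-\frac12(tP)^2$.
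- $\mathrm{split}(y,y')$ removes a hole $y+y'$ and creates holes $y$ and $y'$. Its gain is $0$.
- $\mathrm{fill}(i,y)$ spends type $y$ from $D_i$ and removes a hole $y$. Its gain is $|y|^2$.

The *balance* of a multiset of moves is the vector $z\in\mathbb Z^{\mathcal Y}$ counting holes created minus holes removed. A *plan* is a multiset of moves that has balance $0$ and spends exactly $c(D_i)$ from each $D_i$.

**Algorithm `exact-fair`$(\mathcal D,\tau)$.**

1. Let $Z$ be the set of $z\in\mathbb Z^{\mathcal Y}$ with $\sum_y|z(y)|\,|y|\le2n$ and $\sum_y|z(y)|\,|y|^2\le3\tau$.
2. Form a directed graph on the triples $(i,r,z)$ with $i\in[m]$, $0\le r\le c(D_i)$ and $z\in Z$. Here $r$ is the unspent part of $D_i$.
   - Each split, and each open or fill on $D_i$, gives an arc that updates $r$ and $z$, provided the result is a node. The arc carries the gain of the move.
   - Arcs of gain $0$ lead from $(i,0,z)$ to $(i+1,c(D_{i+1}),z)$.
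3. Find a path of maximum gain from $(1,c(D_1),0)$ to $(m,0,0)$.
4. If such a path exists and has gain at least $K-\tau$, convert its moves to a clustering by Lemma 2. Otherwise report that the distance exceeds $\tau$.

### 3.1 Proof of Theorem 1

**Lemma 2.** *A plan of gain $G$ can be converted in polynomial time to a fair clustering at distance at most $K-G$ from $\mathcal D$.*

*Proof.* For each type, match the created holes with the removed holes. A split creates holes smaller than the one it removes. The matching therefore arranges the moves into trees, each rooted at an open move, in which every hole is eventually resolved into fills. The types spent in the tree of $\mathrm{open}(i,x,t)$ sum to $tp$.

Partition each $D_i$ into sets of the types spent from it, and let the sets of each tree form one cluster. This clustering is fair. If several sets of one tree come from the same $D_i$, they form a single piece, which only increases the sum of squared sizes. So the clusters have total gain at least $G$, and (1) applies. ∎

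The *canonical sequence* of $\mathcal F^*$ lists the following moves for $i=1,\dots,m$ in turn. First comes one fill for each guest contained in $D_i$. Then, for each cluster whose core lies in $D_i$, comes its open move, followed by splits that separate its guests one at a time. These moves are legal by (Y1), and they form a plan of gain $\sum_{F\in\mathcal F^*}\gamma(F)$.

**Lemma 3.** *If $\operatorname{dist}(\mathcal D,\mathcal F^*)\le\tau$, every prefix of the canonical sequence has its balance in $Z$.*

*Proof.* Let $\nu(y)$ be the number of guests of type $y$ in $\mathcal F^*$. The balance of a prefix consists of a vector $z$ with $|z(y)|\le\nu(y)$ for all $y$, plus at most one further hole. That hole stands for the guests not yet separated in the cluster being processed.

The guests have total size at most $n$, and the further hole has size at most $n$. This gives the first condition defining $Z$.

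A guest of size $s$ lies with a core of size at least $s$, and so accounts for at least $s^2$ pairs counted in the distance. Hence $\sum_y\nu(y)|y|^2\le\tau$. A cluster of size $f$ with a core of size $x$ contains at least $(f^2-xf)/2\ge(f-x)^2/2$ pairs from different pieces. So the further hole has squared size at most $2\tau$. This gives the second condition. ∎

The next two lemmas are proved in Appendix A.

**Lemma 4.** *Assume (Y2), and let $a\in\{1,2\}$ and $W\ge1$. The number of $z\in\mathbb Z^{\mathcal Y}$ with $\sum_y|z(y)|\,|y|^a\le W$ is $2^{O(W^{g/(g+a)})}$.*

**Lemma 5.** *Given $(\mathcal D,\tau)$, in time $O(n)$ one can either conclude that the optimum exceeds $\tau$, or set aside some fair input clusters so that $O(\tau^2)$ points remain. If the optimum is at most $\tau$, some closest fair clustering contains all the clusters set aside.*

*Proof of Theorem 1.* The moves on any path in Step 3 form a plan. If the optimum is at most $\tau$, the canonical sequence is such a path by Lemma 3. By Lemma 2 and (1), the algorithm then returns a closest fair clustering. If the optimum exceeds $\tau$, Lemma 2 shows that no path has gain at least $K-\tau$.

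Each arc increases $(i,-|r|,\sum_yz(y))$ lexicographically, so the graph is acyclic. We can generate its reachable part and find the best path in time $|Z|\cdot n^{O(1)}$. By Lemma 4,
$$\log|Z|=O\big(\min\{n^{g/(g+1)},\ \tau^{g/(g+2)}\}\big).$$
Taking $\tau=n^2$ proves the first claim. For the second, apply Lemma 5 beforehand. The factor $n^{O(1)}$ becomes $\tau^{O(1)}$ and is absorbed by the exponential. ∎

**Remark.** If $h=0$, then $\mathcal Y$ has constant cardinality and the same algorithm runs in polynomial time. This agrees with the known result for two equal groups.

## 4 Exact Closest Fair Clustering for Arbitrary-Proportion Groups

When the ratio depends on the input, a single fairlet may be large. Its guests can then be large in every color.

**Theorem 2.** *Fix $k\ge2$. For arbitrary ratios, Theorem 1 holds with $k$ in place of $h$.*

*Proof.* Run `exact-fair` with $\mathcal Y=\{y\in\mathbb N^k:1\le|y|\le n\}$. Property (Y1) is immediate, and (Y2) holds with $g=k$. Section 3.1 uses nothing else about $\mathcal Y$, and its constants depend on $p$ only through (Y2). ∎

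## 5 Hardness for Fixed and Arbitrary Proportions

**Theorem 3.** *In either setting, let $0<\varepsilon<g/(g+2)$. Suppose the decision version of closest fair clustering can be solved in time*
$$2^{O(n^{g/(g+1)-\varepsilon})}\qquad\text{or}\qquad2^{O(\tau^{g/(g+2)-\varepsilon})}\,n^{O(1)}.$$
*Then 3-SAT with $N$ clauses can be solved in time $2^{O(N^{1-\varepsilon^2})}$.*

The reduction passes through the following problem.

**Definition 5 ($g$-Packing).** We are given nonzero *items* $w_1,\dots,w_q\in\mathbb N^g$ and nonzero *bins* $b_1,\dots,b_r\in\mathbb N^g$ with $\sum_iw_i=\sum_\ell b_\ell$. The answer is YES if the items can be assigned to the bins so that those in bin $\ell$ sum to $b_\ell$ for every $\ell$. We write $L$ for the largest size of an item or bin.

**Lemma 6.** *Fix $g\ge1$ and $\eta>0$. There is a polynomial-time reduction from 3-SAT with $N$ clauses to $g$-Packing with $q=O(N)$ and $L=O(N^{(1+\eta)/g})$.*

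We prove Lemma 6 in Appendix B.

**Reduction from $g$-Packing to Closest Fair Clustering.** We first choose the colors and an integer $T$.

- With fixed proportions, identify the $g$ coordinates with a minority $S$ of cardinality $h$. Extend items and bins by zeros outside $S$, and set $T=L$.
- With arbitrary proportions, use all $k$ colors. Set $p=(L,\dots,L,L+1)$ and $T=1$.

In both cases $w_i\le Tp$ and $2L<TP=O(L)$. For fixed proportions this uses $P\ge3$, which follows from $h\ge1$.

The clustering $\mathcal D$ has a *host* $H_i$ of type $Tp-w_i$ for each item, and a *donor* of type $b_\ell$ for each bin. The total type is $qTp$, so the ratio is indeed $p$. Set
$$\tau=K-\tfrac12\sum_{i=1}^q(TP-2|w_i|)^2.$$
Every input cluster has $O(L)$ points. Hence $n=qTP=O(qL)$ and $0\le\tau\le K=O(qL^2)$.

**Lemma 7.** *If the packing instance is a YES instance, some fair clustering has distance $\tau$ from $\mathcal D$.*

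*Proof.* Partition each donor according to the items in its bin, and add the part of type $w_i$ to $H_i$. The resulting cluster has type $Tp$ and one guest. By (2) its gain is $\frac12(TP-2|w_i|)^2$. Now apply (1). ∎

**Lemma 8.** *If some fair clustering $\mathcal F$ has distance at most $\tau$ from $\mathcal D$, the packing instance is a YES instance.*

*Proof.* Say that an input cluster *owns* $F\in\mathcal F$ if it supplies more than half of $F$. By (2), a cluster without an owner has gain at most $0$.

No donor is an owner. With fixed proportions, the colors of $S$ make up less than half of every fair set. With arbitrary proportions, a donor has at most $L<P/2$ points.

For a host $H_i$ and a positive integer $t$, define
$$\phi_i(t)=2\sum_{j=1}^k\min\{tp_j,\ c(H_i)_j\}-tP.$$
For $t\ge T$ we have $\phi_i(t+1)-\phi_i(t)=-P$. The case $t<T$ arises only with fixed proportions. There the colors outside $S$ give
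$$\phi_i(t+1)-\phi_i(t)\ge2(P-p(S))-P>0.$$
So $\phi_i$ has its unique maximum at $T$, where $\phi_i(T)=TP-2|w_i|>0$.

Let $\mathcal F_i$ be the set of clusters owned by $H_i$. For $F\in\mathcal F_i$, put $\mu_F=2|F\cap H_i|-|F|>0$. If $\mathcal F_i$ is nonempty, its union has some type $tp$, and so $\sum_F\mu_F\le\phi_i(t)$. By (2),
$$\sum_{F\in\mathcal F_i}\gamma(F)\le\tfrac12\sum_{F\in\mathcal F_i}\mu_F^2\le\tfrac12\Big(\sum_{F\in\mathcal F_i}\mu_F\Big)^2\le\tfrac12\phi_i(T)^2.\tag{3}$$

By (1), the total gain of $\mathcal F$ is at least $\frac12\sum_i\phi_i(T)^2$. Hence all of (3) is tight for every $i$. Tightness of the last inequality shows that $\mathcal F_i$ is nonempty, and that its union has type $Tp$ and contains $H_i$. Tightness of the middle one shows that $\mathcal F_i$ is a single cluster. Tightness of the first shows that this cluster has a single guest, whose type must be $w_i$.

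Each host lies entirely in the cluster it owns, so every such guest comes from a donor. These $q$ clusters contain all $qTP$ points. Their guests therefore partition the donors, which gives a packing. ∎

*Proof of Theorem 3.* Apply Lemma 6 with $\eta=\varepsilon$, followed by the reduction above. By Lemmas 7 and 8, we obtain an instance equivalent to the formula, with
$$n=O\big(N^{(1+\varepsilon)(g+1)/g}\big),\qquad\tau=O\big(N^{(1+\varepsilon)(g+2)/g}\big).$$
Either assumed algorithm decides it in time $2^{O(N^{(1+\varepsilon)(1-\varepsilon)})}$. ∎

## 6 A Converse to the Hardness Result

**Theorem 4.** *Suppose 3-SAT with $N$ clauses can be solved in time $2^{O(N^\sigma)}$, where $0<\sigma<1$. Then, in either setting, the decision version of closest fair clustering can be solved in time $2^{n^{g\sigma/(g+\sigma)}\operatorname{polylog}n}$.*

We have $g\sigma/(g+\sigma)<g/(g+1)$. Theorems 3 and 4 together show that the exponent $g/(g+1)$ can be lowered **if and only if** such a $\sigma$ exists.

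We use the following result.

**Lemma 9 (Eisenbrand and Shmonin 2006).** *Let $X\subset\mathbb Z^d$ be finite, with all entries at most $M\ge1$ in absolute value. Every nonnegative integer combination of $X$ is a nonnegative integer combination of at most $2d\log_2(4dM)$ vectors of $X$.*

**Overview of the Algorithm.** We handle small input clusters by dynamic programming and large ones by the 3-SAT algorithm. Put
$$\theta=\lceil n^{\sigma/(g+\sigma)}\rceil,\qquad R=n^{g/(g+\sigma)}.$$
Then $n/\theta\le R$ and $\theta^g=O(R^\sigma)$. An input cluster or a type is *small* if its size is below $\theta$, and *large* otherwise. Number the small input clusters first.

Let $Z_\theta$ consist of the balances supported on small types with entries in $[-n,n]$, each with at most one further hole added. By (Y2), $|Z_\theta|=n^{O(\theta^g)}$.

A *completion* of $z$ is a multiset of moves with balance $-z$ that spends exactly $c(D_i)$ from each large $D_i$ and nothing from the small ones. It is *short* if it has $O(R\log n)$ distinct moves, each used at most $2n$ times. The hidden constant is the one produced by the next proof.

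**Lemma 10.** *The part of the canonical sequence that processes the small clusters stays in $Z_\theta$. Its final balance $z$ has a short completion whose gain equals that of the rest of the sequence.*

*Proof.* A guest contained in a small cluster is small. So is a guest whose core lies in a small cluster. The description of prefix balances in the proof of Lemma 3 now gives the first claim. It also gives $\sum_y|z(y)|\le n$.

The rest of the sequence is a completion of $z$. We first rearrange its splits, which changes neither balance nor gain. Consider a cluster $F$ opened in this part whose initial hole has size at least $2\theta$. Make each large guest a *bundle* by itself. Group the small guests greedily into bundles of size below $2\theta$, all but at most one of size at least $\theta$. There are at most $2|F|/\theta$ bundles. Split off the bundles one at a time, and then split each bundle into its guests. This creates at most $4|F|/\theta$ holes of size at least $2\theta$, counting the initial hole.

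By (Y2), the completion now involves $O(\theta^g)+4n/\theta=O(R)$ hole types. Represent each of its moves by an integer vector. This vector has $k$ coordinates for each large cluster, one coordinate for each hole type involved, and one for twice the gain. The dimension is $O(R)$ and the entries are $O(n^2)$ in absolute value. Lemma 9 gives a completion of the same gain with $O(R\log n)$ distinct moves.

Each open or fill spends a point, so there are at most $n$ of these moves in total. Each split raises the sum of the balance by one, and only fills lower it. That sum is $-\sum_yz(y)\le n$, so there are at most $2n$ splits. ∎

*Proof of Theorem 4.* Build the graph of `exact-fair` for the small clusters only, with $Z_\theta$ in place of $Z$. For each reachable final balance $z$, compute the best gain $G(z)$. If there are no small clusters, take $z=0$ and $G(0)=0$. Accept if some $z$ has a short completion of gain at least $K-\tau-G(z)$. This test is sound by Lemma 2 and complete by Lemma 10.

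Fix $z$. A short completion is a list of $O(R\log n)$ moves with multiplicities, each entry taking $O(\log n)$ bits. A circuit checks such a list as follows.

1. It checks that each move is legal and that the total gain is large enough.
2. From each entry it produces $O(1)$ records. A record consists of a signed amount and a key, which is a hole type or a pair (input cluster, color).
3. It appends $O(R)$ fixed records holding the negatives of the required totals.
4. It sorts the records by key with a sorting network (Batcher 1968), and checks in one scan that the amounts for each key sum to zero.

The circuit has size $R\operatorname{polylog}n$, so its satisfiability is a 3-SAT instance with $R\operatorname{polylog}n$ clauses. The total time is
$$n^{O(\theta^g)}\cdot2^{R^\sigma\operatorname{polylog}n}=2^{R^\sigma\operatorname{polylog}n}.\qquad∎$$

## 7 Implication to Fair Correlation Clustering

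In fair correlation clustering, the input is a graph on colored points. We seek a fair clustering that minimizes the number of edges between clusters plus the number of non-edges inside clusters.

**Corollary 1.** *Fix a ratio with minority number $h\ge1$, and let $w\ge1$ bound the treewidth of the input graph.*

1. *If fair correlation clustering can be solved in time $n^{O(w^{h-\varepsilon})}$ for some $0<\varepsilon<h$, even just on disjoint unions of cliques, then 3-SAT can be solved in time $2^{O(N^{1-\delta})}$ for some $\delta>0$.*
2. *On disjoint unions of cliques, it can be solved in time $n^{O(w^h)}$.*

*Proof.* Turn each $D_i$ into a clique. The correlation cost of $\mathcal F$ is then $\operatorname{dist}(\mathcal D,\mathcal F)$, and the treewidth is $\max_i|D_i|-1$.

(1) The instances of Section 5 have $w=O(L)=O(N^{(1+\eta)/h})$. With $\eta=\varepsilon/h$, the assumed algorithm takes time $2^{O(N^{1-\eta^2}\log N)}$.

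(2) Every guest has size below $\theta=w+2$. The whole canonical sequence therefore stays in $Z_\theta$, and we run `exact-fair` with this set in place of $Z$. ∎

The $\lceil k/2\rceil-1$ smallest groups always form a minority, so $h\ge\lceil k/2\rceil-1$. Hence the power $k+1$ in the bound $n^{O(w^{k+1})}$ of Blaha et al. (2026) cannot be replaced by $o(k)$ without such a 3-SAT algorithm.

## 8 Conclusion

For a fixed ratio, the exponent of exact closest fair clustering is set by the number of groups that fit into a strict minority. Input clusters interact only through guests, and the guests of a suitable optimum range over a set of that dimension.

Two questions remain. Our reductions leave a factor $n^{o(1)}$ in the logarithm of the running time undetermined. We also do not know whether Theorem 4 has an analogue for the parameter $\tau$.

## Appendix A. Exact Closest Fair Clustering: Missing Details

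*Proof of Lemma 4.* We use the standard generating-function bound for partitions. Put $\rho=W^{1/(g+a)}\ge1$ and $u_s=(s/\rho)^a$. Every $z$ being counted satisfies $\sum_y|z(y)|\,u_{|y|}\le\rho^g$. Their number is therefore at most
$$e^{\rho^g}\prod_{y\in\mathcal Y}\ \sum_{\ell\in\mathbb Z}e^{-|\ell|u_{|y|}}=e^{\rho^g}\prod_{y\in\mathcal Y}\Big(1+\frac2{e^{u_{|y|}}-1}\Big).$$
The inequalities $\ln(1+v)\le3v^{1/3}$ and $e^u-1\ge ue^{u/2}$ give
$$\ln\Big(1+\frac2{e^u-1}\Big)\le4u^{-1/3}e^{-u/6}.$$
By (Y2), the logarithm of the product is
$$O\Big(\sum_{s\le\rho}s^{g-1}(\rho/s)^{a/3}+\sum_{s>\rho}s^{g-1}e^{-s/(6\rho)}\Big)=O(\rho^g),$$
where the bound on the first sum uses $g>a/3$. ∎

*Proof of Lemma 5.* Say that a fair clustering $\mathcal F$ *touches* $D_i$ if $D_i\notin\mathcal F$. Every point of a touched cluster belongs to a pair counted in the distance. So if the distance is at most $\tau$, the touched clusters contain at most $2\tau$ points in total.

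Unfair clusters are always touched. If they contain more than $2\tau$ points, report that the optimum exceeds $\tau$. Otherwise keep all of them. For each size $s$, also keep $\lfloor2\tau/s\rfloor$ fair clusters of that size, or all of them if there are fewer. Set the other fair clusters aside. This takes $O(n)$ time and leaves at most $2\tau+4\tau^2$ points. The remainder is empty or has the same ratio as $V$.

A solution at distance at most $\tau$ touches at most $\lfloor2\tau/s\rfloor$ fair clusters of size $s$. Fair clusters of equal size have equal type, so they can be exchanged by a color-preserving permutation of $V$. After such exchanges, an optimal solution touches only clusters that were kept. ∎

## Appendix B. Hardness: Proof of Lemma 6

We express satisfiability as an orientation problem on a graph of maximum degree three. We then label the edges of a subdivision so that the sum of the labels at a vertex identifies its incident edges. Write $E(v)$ for the set of edges at $v$.

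**Claim 1 (Beneš 1964).** *Every permutation $\pi$ of $[B]^d$ is a composition of $2d-1$ permutations, the $s$-th of which changes only coordinate $j(s)=\min\{s,2d-s\}$. They can be found in time polynomial in $B^d$.*

*Proof.* We use induction on $d$, the case $d=1$ being trivial. Write points as $(a,u)$ with $a\in[B]$. Form a bipartite multigraph on two copies of $[B]^{d-1}$, with one edge from $u$ to $u'$ for each point $(a,u)$ with $\pi(a,u)=(a',u')$. This graph is $B$-regular, so it splits into $B$ perfect matchings. If the edge of $(a,u)$ lies in matching $b$, route the point as
$$(a,u)\to(b,u)\to(b,u')\to(a',u').$$
The first and last steps are permutations that change only coordinate $1$. For each $b$, the middle step permutes $[B]^{d-1}$, and the induction hypothesis applies. ∎

**Claim 2.** *Fix $d$. Let $G$ have maximum degree three and at most $B^d$ vertices, and obtain $G'$ by replacing each edge with a path of $2d$ edges. In time polynomial in $B$, one can give the edges of $G'$ positive integer labels $\lambda(e)=O(B^{d+14})$ with the following property. For each vertex $v$ of $G'$, the only multiset of edges with label sum $\sum_{e\in E(v)}\lambda(e)$ is $E(v)$.*

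*Proof.* **Addresses.** Identify the vertices of $G$ with distinct points of $[B]^d$. Partition the edges greedily into five matchings. For each matching $\beta$, apply Claim 1 to the permutation that swaps the ends of its edges.

Direct each edge $uv$ of the matching arbitrarily, say from $u$ to $v$. Let $u=\alpha_0,\alpha_1,\dots,\alpha_{2d-1}=v$ be the route of $u$, and let $e_0,\dots,e_{2d-1}$ be the path from $u$ to $v$ in $G'$. Give $e_s$ the *address* $\alpha(e_s)=\alpha_s$. Each routing step is a permutation, so $\beta$, $s$ and the address together determine the edge.

**Kinds.** The *kind* of $e_s$ consists of $\beta$, $s$, and coordinates $j(s)$ and $j(s+1)$ of its address, where we set $j(0)=j(2d)=1$. Number the kinds by integers $\kappa\in[10dB^2]$.

**Labels.** The *signature* of an edge is the vector
$$(\kappa,\ \kappa^2,\ \kappa^3,\ \alpha,\ \|\alpha\|_2^2)\in\mathbb N^{d+4}.$$
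Let $M_\ell$ be the largest possible value of its $\ell$-th coordinate, and put $Q=\prod_\ell(3M_\ell+1)=O(B^{d+14})$. Read the signature as a number in the mixed radix $(3M_\ell+1)_\ell$, and add $Q$ to obtain $\lambda(e)$. Adding up to three such numbers causes no carry and gives a value below $Q$.

**Uniqueness.** Suppose a multiset $E'$ has the same label sum as $E(v)$. That sum is below $4Q$ and each label is at least $Q$, so $|E'|\le3$. Hence $|E'|=|E(v)|$, and the two signature sums agree. A multiset of known cardinality at most three is determined by its first three power sums. So there is a kind-preserving bijection $e\mapsto e'$ from $E(v)$ to $E'$.

If $v$ is a vertex of $G$, let $J=[d]$. If $v$ lies between $e_{s-1}$ and $e_s$, let $J=[d]\setminus\{j(s)\}$. In both cases, all addresses in $E(v)$ have the same restriction $\alpha^*$ to $J$. Outside $J$, the addresses of $e$ and $e'$ agree, because their kinds record that coordinate.

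It follows that $E(v)$ and $E'$ have the same sum of restricted addresses, and the same sum of squared norms of restricted addresses. Expanding the squares gives
$$\sum_{e'\in E'}\big\|\alpha(e')|_J-\alpha^*\big\|_2^2=\sum_{e\in E(v)}\big\|\alpha(e)|_J-\alpha^*\big\|_2^2=0.$$
Thus $e'$ has the same kind and address as $e$, and so $e'=e$. ∎

*Proof of Lemma 6.* **From satisfiability to orientation.** Replace the occurrences of each repeated variable by fresh variables joined in a cycle of implications (Tovey 1984). The formula now has $O(N)$ clauses, each with one to three literals, and each literal occurs at most twice.

Build a graph $G$ with a vertex for each literal and each clause. Join opposite literals by an edge of weight $2$, and join each clause to its literals by edges of weight $1$. A literal has capacity $2$, and a clause $C$ has capacity $|C|-1$. The maximum degree is at most three. Call an orientation *feasible* if the weight entering each vertex is at most its capacity.

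Given a satisfying assignment, direct each weight-$2$ edge to its false literal. Direct each weight-$1$ edge to its literal if that literal is true, and to its clause otherwise. This orientation is feasible. Conversely, given a feasible orientation, declare false each literal that receives a weight-$2$ edge. Every clause sends an edge to one of its literals, and that literal must be true. So the formula is satisfiable exactly when $G$ has a feasible orientation.

**Subdivision.** Fix an integer $d\ge14/\eta$, put $B=\lceil|V(G)|^{1/d}\rceil$, and apply Claim 2. The graph $G'$ has $O(N)$ edges, with labels of magnitude $O(N^{1+\eta})$. On the path replacing an edge of weight $\omega$, give every edge weight $\omega$ and every internal vertex capacity $\omega$.

A feasible orientation of $G$ extends along the paths. In a feasible orientation of $G'$, each internal vertex receives at most one edge, so some endpoint of each path receives one of its edges. Directing the original edge to that endpoint is feasible in $G$. Hence $G'$ has a feasible orientation exactly when $G$ does.

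**From orientation to packing.** Choose an integer $U=O(N^{(1+\eta)/g})$ such that all labels are below $U^g$. Let $\Lambda(e)\in\mathbb N^g$ be the nonzero vector of base-$U$ digits of $\lambda(e)$. Put $\Lambda(v)=\sum_{e\in E(v)}\Lambda(e)$, a sum of vectors, and let $\mathbf u=(1,0,\dots,0)$. Create the following bins and items.

- For each vertex $v$ of $G'$, a bin $3\Lambda(v)+\operatorname{cap}(v)\,\mathbf u$.
- For each edge $e$ of weight $\omega(e)$, a *light* item $3\Lambda(e)$ and a *heavy* item $3\Lambda(e)+\omega(e)\,\mathbf u$.
- A total of $\sum_v\operatorname{cap}(v)-\sum_e\omega(e)$ *slack* items equal to $\mathbf u$.

If the last number is negative, no orientation is feasible, and we output a fixed NO instance. Otherwise the items and bins have equal sums, $q=O(N)$, and $L=O(N^{(1+\eta)/g})$.

Given a feasible orientation, put the heavy item of each edge in the bin of its head and the light item in the bin of its tail. The slack items fill the remaining space exactly.

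Conversely, consider a packing. Let $\Lambda'(v)$ be the sum of $\Lambda(e)$ over the light and heavy items in bin $v$. Capacities are at most $2$, so $3\Lambda'(v)\le3\Lambda(v)+2\mathbf u$. By integrality, $\Lambda'(v)\le\Lambda(v)$. Both sides sum over $v$ to $2\sum_e\Lambda(e)$, so $\Lambda'(v)=\Lambda(v)$ for every $v$.

The linear map $(y_1,\dots,y_g)\mapsto\sum_jy_jU^{j-1}$ sends $\Lambda(e)$ to $\lambda(e)$, so the label sums agree too. By Claim 2, bin $v$ holds exactly one item of each edge in $E(v)$ and no item of any other edge. Direct each edge to the endpoint holding its heavy item. The first coordinate of bin $v$ shows that the weight entering $v$ is at most $\operatorname{cap}(v)$. The orientation is therefore feasible. ∎
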